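# The Rank-One Radius of Metric Regularity in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Key words:** metric regularity, distance to irregularity, rank-one perturbations, compact operators, Eckart-Young theorem, approachability, coderivatives, Asplund spaces.

**AMS 2020 Subject Classification:** Primary: 49J53. Secondary: 49J52, 46B20, 47A55, 90C31.

**Abstract.** For a set-valued mapping with locally closed graph between finite-dimensional spaces, the distance to the loss of metric regularity is the same for rank-one, linear and Lipschitz perturbations, and equals the reciprocal of the regularity modulus. We prove a version of this theorem of Dontchev, Lewis and Rockafellar in arbitrary Banach spaces. Rank-one operators, compact operators and nonlinear perturbations of compact type all give the same distance: the reciprocal of a scalarized modulus that agrees with the usual one in finite dimensions. This value is the distance under all linear perturbations, for every such mapping, exactly when all operators between the two spaces are compact. The original linear formula holds for every such mapping only in finite dimensions, while a version with a moving base point holds exactly when the domain space is Asplund.

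## 1 Introduction

Throughout, $X$ and $Y$ are nonzero real Banach spaces, $B_X$ and $B_Y$ are their closed unit balls, and $L(X,Y)$ is the space of bounded linear operators. We consider a set-valued mapping $F:X\rightrightarrows Y$ and a pair $(\bar x,\bar y)\in\operatorname{gph}F$. One calls $F$ *metrically regular* at $\bar x$ for $\bar y$ if, for some $\kappa\in(0,\infty)$,

$$d(x,F^{-1}(y))\le\kappa\, d(y,F(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).\tag{1.1}$$

The infimum of such $\kappa$ is the modulus $\operatorname{reg}F(\bar x|\bar y)$. For $G:X\to Y$ we say briefly that $F+G$ is *regular* if it is metrically regular at $\bar x$ for $\bar y+G(\bar x)$, and *irregular* otherwise. The Lipschitz modulus of $G$ at $\bar x$ is written $\operatorname{lip}G(\bar x)$. We use the conventions $1/0=\infty$, $1/\infty=0$ and $\inf\emptyset=\infty$.

Dontchev, Lewis and Rockafellar [5] measured the robustness of (1.1) by the *radius of metric regularity*

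$$\operatorname{rad}F(\bar x|\bar y)=\inf\{\|G\|\mid G\in L(X,Y),\ F+G\text{ irregular}\},\tag{1.2}$$

and proved the following generalization of the Eckart-Young theorem.

**Theorem 1.1** (Dontchev-Lewis-Rockafellar [5, Theorem 1.5]). *If $\operatorname{gph}F$ is locally closed at $(\bar x,\bar y)$, then $\operatorname{rad}F(\bar x|\bar y)\ge1/\operatorname{reg}F(\bar x|\bar y)$. If $X$ and $Y$ are finite-dimensional, equality holds. In that case the value of (1.2) does not change if $G$ is required to have rank at most one, or if $G$ may be any mapping Lipschitz around $\bar x$, with $\operatorname{lip}G(\bar x)$ replacing $\|G\|$.*

In infinite dimensions the nonlinear and the linear assertions of this theorem have fared differently. Lipschitz perturbations still yield the value $1/\operatorname{reg}F(\bar x|\bar y)$ for continuous single-valued mappings (Ioffe [11]) and for set-valued mappings between Asplund spaces (Gfrerer and Kruger [8]). For linear perturbations, Ioffe [12] showed that the equality can fail in Hilbert space.

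The positive results on the linear radius have been sufficient conditions for equality. They cover sublinear mappings at the origin [5, Theorem 2.9] and semi-infinite linear systems [2]. Mordukhovich [16] treated Asplund $X$ and finite-dimensional $Y$ under a coderivative normality assumption. Ioffe [13, Theorem 5.28] treated mappings whose rank-one perturbations are all *perfectly regular*, meaning that a limiting coderivative at the reference point gives the exact modulus; see also [14]. These results leave open how large the radius is when the equality fails, and whether rank-one operators still suffice.

To address these questions we rewrite the modulus. For $(x,y)\in\operatorname{gph}F$, $t>0$ and $u\in Y$, let

$$Z_t(x,y;u)=\{z\in X\mid y+tu\in F(x+tz)\}.$$

The equivalence of metric regularity with the Aubin property of $F^{-1}$, with equal moduli [5, (1.4)], says that

$$\operatorname{reg}F(\bar x|\bar y)=\limsup_{(x,y)\to(\bar x,\bar y),\ t\searrow0}\ \sup_{u\in B_Y}\ \inf_{z\in Z_t(x,y;u)}\ \sup_{x^*\in B_{X^*}}\langle x^*,z\rangle .\tag{1.3}$$

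In all such limits $(x,y)$ ranges over $\operatorname{gph}F$ and may equal $(\bar x,\bar y)$. A rank-one operator involves just one direction $u$ and one functional $x^*$. This suggests choosing both before taking the limit.

**Definition 1.2** (weak regularity modulus). *For $x^*\in X^*$ and $u\in Y$, let*

$$\sigma(x^*,u)=\inf_{M>0}\ \limsup_{(x,y)\to(\bar x,\bar y),\ t\searrow0}\ \inf\{\langle x^*,z\rangle\mid z\in Z_t(x,y;u),\ \|z\|\le M\}.$$

*The weak regularity modulus of $F$ at $\bar x$ for $\bar y$ is*

$$\operatorname{wreg}F(\bar x|\bar y)=\sup\{\sigma(x^*,u)\mid x^*\in B_{X^*},\ u\in B_Y\}.$$

Since $\sigma(0,0)=0$, comparison with (1.3) gives $0\le\operatorname{wreg}F(\bar x|\bar y)\le\operatorname{reg}F(\bar x|\bar y)$. The nonlinear perturbations governed by this modulus are the following.

**Definition 1.3** (compact type). *A mapping $G:X\to Y$ is of compact type at $\bar x$ if there are nonempty norm-compact sets $\Lambda\subset X^*$ and $C\subset Y$ such that, for each $\varepsilon>0$ and all $x,x'$ close enough to $\bar x$,*

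$$\|G(x')-G(x)\|\le\max_{x^*\in\Lambda}|\langle x^*,x'-x\rangle|+\varepsilon\|x'-x\|,\tag{1.4}$$

$$G(x')-G(x)\in\|x'-x\|\,(C+\varepsilon B_Y).\tag{1.5}$$

Condition (1.5) is in the spirit of Thibault's compactly Lipschitzian mappings [18]. Mappings of compact type are Lipschitz around $\bar x$, and they form a vector space. A compact operator $K$ qualifies, with $\Lambda=\operatorname{cl}K^*(B_{Y^*})$ and $C=\operatorname{cl}K(B_X)$. So does a mapping that is strictly differentiable at $\bar x$ with compact derivative, and so does $P\circ h\circ Q$ for compact operators $P,Q$ and Lipschitz $h$. When $X$ and $Y$ are finite-dimensional, every mapping Lipschitz around $\bar x$ is of compact type.

Our main result keeps the standing hypothesis of Theorem 1.1 and places no restriction on the spaces.

**Theorem 1.4** (characterization of the rank-one radius). *Let $X$ and $Y$ be any Banach spaces, and let $\operatorname{gph}F$ be locally closed at $(\bar x,\bar y)$. Then*

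$$\inf\{\|G\|\mid G\in L(X,Y),\ \operatorname{rank}G\le1,\ F+G\text{ irregular}\}=1/\operatorname{wreg}F(\bar x|\bar y).\tag{1.6}$$

*The infimum is the same over all compact operators, and more generally*

$$\inf\{\operatorname{lip}G(\bar x)\mid G\text{ of compact type at }\bar x,\ F+G\text{ irregular}\}=1/\operatorname{wreg}F(\bar x|\bar y).\tag{1.7}$$

*In particular, if every operator in $L(X,Y)$ is compact, then*

$$\operatorname{rad}F(\bar x|\bar y)=1/\operatorname{wreg}F(\bar x|\bar y).\tag{1.8}$$

The two moduli coincide in finite dimensions (Corollary 2.4) and for closed sublinear mappings at the origin (Section 5). Hence Theorem 1.4 contains the finite-dimensional formulas of Theorem 1.1 as well as the radius formula of [5, Theorem 2.9]. For arbitrary $X$ and $Y$, it shows that rank-one operators yield the classical value $1/\operatorname{reg}F(\bar x|\bar y)$ if and only if the two moduli agree.

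Formula (1.8) applies as soon as one of the two spaces is finite-dimensional. By Pitt's theorem [15, Proposition 2.c.3], it also applies when $Y=\ell_q$ and $X$ is $c_0$ or $\ell_p$, with $1\le q<p<\infty$. It can differ from the classical formula even for a convex constraint system in one variable.

**Example 1.5** (radius larger than the reciprocal modulus). *Let $X=\mathbb R$, $Y=\ell_2$ and $r\ge1$, and define*

$$F(x)=\{y\in\ell_2\mid y_1\le rx,\ \ y_k\le x+1/k\ \text{ for }k\ge2\}.$$

*Then $\operatorname{reg}F(0|0)=1$, but $\operatorname{rad}F(0|0)=r$.*

**Detail.** The graph is closed and convex, and $\operatorname{dom}F=[0,\infty)$. For $u\in B_Y$ we always have $1\in Z_t(x,y;u)$. With $e_k$ the $k$th unit vector and $k\ge2$, every $z\in Z_t(0,e_k/k;e_k)$ satisfies $z\ge1$. So $\operatorname{reg}F(0|0)=1$.

Now fix $u\in B_Y$ and $N$. The constraints with $2\le k\le N$ are inactive near the origin. Hence $\max\{1/r,\sup_{k>N}|u_k|\}$ belongs to $Z_t(x,y;u)$ for $(x,y)$ near $(0,0)$ and small $t$. Letting $N\to\infty$ gives $\operatorname{wreg}F(0|0)\le1/r$. Equality holds because every $z\in Z_t(0,0;e_1)$ satisfies $z\ge1/r$. Now apply (1.8). □

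Our second result identifies the spaces in which the linear assertions of Theorem 1.1 survive. Recall that $X$ is *Asplund* if each of its separable subspaces has a separable dual.

**Theorem 1.6** (range of validity of the radius formulas). *Fix $X$ and $Y$. Below, "always" means for every $F:X\rightrightarrows Y$ and every $(\bar x,\bar y)\in\operatorname{gph}F$ at which $\operatorname{gph}F$ is locally closed.*

(a) *The infimum in (1.2) is always unchanged by restriction to rank at most one if and only if every operator in $L(X,Y)$ is compact.*

(b) *One always has $\operatorname{rad}F(\bar x|\bar y)=1/\operatorname{reg}F(\bar x|\bar y)$ if and only if $X$ and $Y$ are both finite-dimensional.*

(c) *One always has*

$$\liminf_{(x,y)\to(\bar x,\bar y)}\operatorname{rad}F(x|y)=1/\operatorname{reg}F(\bar x|\bar y)\tag{1.9}$$

*if and only if $X$ is Asplund. In that case (1.9) also holds with the radius restricted to rank at most one.*

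The proof of Theorem 1.1 in [5] rests on the coderivative criterion, which is not available in general Banach spaces. Section 2 replaces it by a scalarization theorem, proved with Blackwell's approachability strategy from game theory [1]. Section 3 establishes Theorem 1.4, and Section 4 establishes Theorem 1.6. Section 5 expresses the weak modulus through coderivatives for convex graphs and in Asplund spaces, and computes the unrestricted radius (1.2) in Hilbert spaces. For the remaining pairs of spaces that admit noncompact operators we give no exact formula for (1.2), only the bounds $1/\operatorname{reg}F(\bar x|\bar y)\le\operatorname{rad}F(\bar x|\bar y)\le1/\operatorname{wreg}F(\bar x|\bar y)$.

## 2 Directional Steps and Scalarization

We say that a statement about $(x,y,t)$ holds *eventually* if, for some $\delta>0$, it holds whenever

$$(x,y)\in\operatorname{gph}F,\qquad\|x-\bar x\|<\delta,\qquad\|y-\bar y\|<\delta,\qquad0<t<\delta.\tag{2.1}$$

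If the statement begins "for each $u$", then $\delta$ is independent of $u$.

An element $z\in Z_t(x,y;u)$ describes a *step* of size $t$ in direction $u$, leading from $(x,y)$ to $(x+tz,y+tu)\in\operatorname{gph}F$. We will often take several steps in succession. The step sizes and the total displacement will always be bounded by a fixed multiple of $t$. A property that holds eventually is therefore, eventually, available at all the intermediate points.

For $a,b>0$ we have $Z_t(x,y;bu)=bZ_{bt}(x,y;u)$, and hence $\sigma(ax^*,bu)=ab\,\sigma(x^*,u)$. By (1.3), if $\operatorname{reg}F(\bar x|\bar y)<\mu<\infty$ and $W\subset Y$ is bounded, then eventually

$$\text{for each }w\in W\text{ there is }z\in Z_t(x,y;w)\text{ with }\|z\|\le\mu\|w\|.\tag{2.2}$$

We begin with the classical iteration of Graves [9].

**Lemma 2.1** (approximate steps suffice). *Let $\operatorname{gph}F$ be locally closed at $(\bar x,\bar y)$. Suppose there is $M$ such that, eventually, for each $u\in B_Y$ there are $u'\in Y$ and $z\in Z_t(x,y;u')$ with $\|u-u'\|\le1/2$ and $\|z\|\le M$. Then $\operatorname{reg}F(\bar x|\bar y)\le2M$.*

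**Proof.** Let $v=y+tu$, $(x_0,y_0)=(x,y)$ and $t_j=2^{-j}t$. Given $(x_j,y_j)\in\operatorname{gph}F$ with $\|v-y_j\|\le t_j$, apply the hypothesis with size $t_j$ and direction $(v-y_j)/t_j$. This yields $(x_{j+1},y_{j+1})\in\operatorname{gph}F$ with $\|x_{j+1}-x_j\|\le Mt_j$ and $\|v-y_{j+1}\|\le t_{j+1}$.

All iterates satisfy $\|x_j-x\|\le2Mt$ and $\|y_j-y\|\le2t$. Eventually, then, the construction continues indefinitely inside a neighborhood where the graph is closed. The limit is a point $(x',v)\in\operatorname{gph}F$ with $\|x'-x\|\le2Mt$, and (1.3) gives the estimate. □

The Baire argument of the open mapping theorem shows that the weak modulus detects regularity.

**Proposition 2.2** (uniform boundedness). *If $\operatorname{gph}F$ is locally closed at $(\bar x,\bar y)$, then $F$ is regular if and only if $\operatorname{wreg}F(\bar x|\bar y)<\infty$.*

**Proof.** Only sufficiency needs proof. Let $E_n$ consist of the $u\in Y$ such that $Z_t(x,y;u)$ meets $nB_X$ whenever (2.1) holds with $\delta=1/n$. Since $\sigma(0,u)<\infty$ for all $u$, these sets cover $Y$. By Baire's theorem, $\operatorname{cl}E_n\supset u_0+\rho B_Y$ for some $n$, $u_0$ and $\rho>0$. Choose $m$ with $-u_0\in E_m$.

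Given $u\in B_Y$, pick $e\in E_n$ with $\|e-u_0-\rho u\|\le\rho/2$. Take a step of size $t/\rho$ in direction $-u_0$, followed by one of the same size in direction $e$. Eventually, and uniformly in $u$, this produces $z\in Z_t(x,y;u')$ with $u'=(e-u_0)/\rho$ and $\|z\|\le(m+n)/\rho$. As $\|u-u'\|\le1/2$, Lemma 2.1 applies. □

A bound on the weak modulus provides a separate step for each functional. We need one step that is good for many functionals at once. The sets $Z_t(x,y;u)$ need not be convex, so the minimax theorem does not apply. Instead we subdivide the step and choose a new functional at each stage, according to the errors accumulated so far. This is Blackwell's strategy [1], in the form called regret matching by Hart and Mas-Colell [10].

**Theorem 2.3** (scalarization on compact sets). *Let $F$ be regular and $\operatorname{wreg}F(\bar x|\bar y)<\kappa<\infty$. Let $\Lambda\subset B_{X^*}$ be nonempty, convex and norm-compact, and let $C\subset B_Y$ be compact. Then there is $M$ such that, eventually, for each $u\in C$ there is $z\in Z_t(x,y;u)$ with*

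$$\|z\|\le M\qquad\text{and}\qquad\max_{x^*\in\Lambda}\langle x^*,z\rangle\le\kappa.$$

**Proof.** Choose $\eta>0$ with $\kappa-4\eta>\operatorname{wreg}F(\bar x|\bar y)$, put $s=\kappa-2\eta$, and fix a finite $\mu>\operatorname{reg}F(\bar x|\bar y)$. We first show that there is $M>0$ such that, eventually,

$$\text{for each }(x^*,u)\in\Lambda\times C\text{ there is }z\in Z_t(x,y;u)\text{ with }\|z\|\le M,\ \langle x^*,z\rangle\le s.\tag{2.3}$$

Fix $(x_0^*,u_0)\in\Lambda\times C$. Since $\sigma(x_0^*,u_0)<\kappa-4\eta$, there is $M_0$ such that eventually some $z_0\in Z_t(x,y;u_0)$ satisfies $\|z_0\|\le M_0$ and $\langle x_0^*,z_0\rangle\le\kappa-4\eta$. Consider any $(x^*,u)\in\Lambda\times C$ with $M_0\|x^*-x_0^*\|<\eta$ and $\mu\|u-u_0\|<\eta$. Using (2.2), follow the step $z_0$ by one of size $t$ in direction $u-u_0$. The result is $z\in Z_t(x,y;u)$ with $\|z-z_0\|\le\eta$, so that $\|z\|\le M_0+\eta$ and $\langle x^*,z\rangle\le s$. Finitely many of these neighborhoods cover $\Lambda\times C$, and (2.3) follows.

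Next choose $x_1^*,\dots,x_m^*\in\Lambda$ such that each point of $\Lambda$ is within $\eta/M$ of one of them. Choose an integer $n$ with $(M+\kappa)\sqrt{m/n}\le\eta$. Given $(x,y,t)$ and $u\in C$, we take $n$ successive steps $z_1,\dots,z_n$, each of size $t/n$ and in direction $u$. Let $r_0=0$, and let $r_j\in\mathbb R^m$ have coordinates

$$r_j^i=\sum_{k=1}^j\big(\langle x_i^*,z_k\rangle-s\big).$$

Write $r_j^+$ for the coordinatewise positive part and $|\cdot|$ for the Euclidean norm.

To select $z_{j+1}$, apply (2.3) at the current point. As $x^*$ use the convex combination of the $x_i^*$ with weights proportional to the coordinates of $r_j^+$, or any element of $\Lambda$ if $r_j^+=0$. The increment $a=r_{j+1}-r_j$ then satisfies $r_j^+\cdot a\le0$ and $|a|^2\le m(M+\kappa)^2$. Hence

$$|r_{j+1}^+|^2\le|r_j^++a|^2\le|r_j^+|^2+m(M+\kappa)^2.$$

It follows that $r_n^i\le(M+\kappa)\sqrt{mn}\le n\eta$ for every $i$.

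The intermediate points stay within $Mt$ of $x$ and within $t$ of $y$, so the construction is eventually possible for all $u\in C$. The mean $z=(z_1+\dots+z_n)/n$ belongs to $Z_t(x,y;u)$ and has $\|z\|\le M$. It satisfies $\langle x_i^*,z\rangle\le s+\eta$ for all $i$, and therefore $\langle x^*,z\rangle\le s+2\eta=\kappa$ for all $x^*\in\Lambda$. □

**Corollary 2.4** (finite dimensions). *If $X$ and $Y$ are finite-dimensional and $\operatorname{gph}F$ is locally closed at $(\bar x,\bar y)$, then $\operatorname{wreg}F(\bar x|\bar y)=\operatorname{reg}F(\bar x|\bar y)$.*

**Proof.** By Proposition 2.2 we may assume that $F$ is regular. Take $\Lambda=B_{X^*}$ and $C=B_Y$ in the theorem, and use (1.3). □

## 3 Compact Perturbations and the Radius Characterization

Each positive finite value of $\sigma$ supplies an explicit perturbation that destroys regularity. For an invertible operator $F$ one has $\sigma(x^*,u)=\langle x^*,F^{-1}u\rangle$, and the next statement reduces to the familiar singularity criterion for a rank-one update.

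**Proposition 3.1** (rank-one destabilization). *If $0<\sigma(x^*,u)<\infty$, then $F+G$ is irregular for*

$$G(x)=-\frac{\langle x^*,x\rangle}{\sigma(x^*,u)}\,u.$$

**Proof.** Rescale $x^*$ so that $\sigma(x^*,u)=1$, and suppose $F+G$ is regular. Applying (2.2) to $F+G$, we find $\nu>0$ such that eventually, for any $\tau\in(0,t]$, some $z_1$ with $\|z_1\|\le\nu$ satisfies $y+G(x)+\tau u\in(F+G)(x+\tau z_1)$. Equivalently,

$$y+\tau cu\in F(x+\tau z_1),\qquad\text{where }c=1+\langle x^*,z_1\rangle.$$

Let $b=2+\nu\|x^*\|$ and take $\tau=t/b$. Since $|c|\le b-1$, the number $t'=t-\tau c$ lies in $[\tau,2t]$.

Because $\sigma(x^*,u)<1+1/(4b)$, there is a constant $M$ such that eventually we can find $z_2\in Z_{t'}(x+\tau z_1,\,y+\tau cu;\,u)$ with $\|z_2\|\le M$ and $\langle x^*,z_2\rangle\le1+1/(4b)$. Then $z=(\tau z_1+t'z_2)/t$ belongs to $Z_t(x,y;u)$, has norm at most $\nu+2M$, and satisfies

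$$t\langle x^*,z\rangle\le\tau(c-1)+t'+\frac{t'}{4b}=t-\tau+\frac{t'}{4b}\le t\Big(1-\frac1{2b}\Big).$$

Thus $\sigma(x^*,u)\le1-1/(2b)$, a contradiction. □

In the other direction we need a theorem of Lyusternik-Graves type in which the weak modulus replaces the usual one. The corrections in our iteration will be small in a seminorm, but they may be large in norm. For that reason we stop after a fixed number of them and appeal to Lemma 2.1.

**Theorem 3.2** (stability under perturbations of compact type). *Let $\operatorname{gph}F$ be locally closed at $(\bar x,\bar y)$. If $G$ is of compact type at $\bar x$ and $\operatorname{lip}G(\bar x)<1/\operatorname{wreg}F(\bar x|\bar y)$, then $F+G$ is regular.*

**Proof.** The hypothesis makes the weak modulus finite, so $F$ is regular by Proposition 2.2. Choose $\lambda>\operatorname{lip}G(\bar x)$, $\kappa>\operatorname{wreg}F(\bar x|\bar y)$ and $\theta$ with $\lambda\kappa<\theta<1$. Let $\Lambda$ and $C$ be as in Definition 1.3. Closed absolutely convex hulls of compact sets are compact, so we may take both sets convex and symmetric.

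We first combine (1.4) with the Lipschitz constant $\lambda$. Define the seminorms

$$p(z)=\max_{x^*\in\Lambda}\langle x^*,z\rangle,\qquad q(z)=\inf\{\|z'\|+\lambda^{-1}p(z'')\mid z'+z''=z\}.$$

Let $\Lambda'$ be the set of linear functionals majorized by $q$. Since $q\le\|\cdot\|$ and $q\le\lambda^{-1}p$, the set $\Lambda'$ is a closed convex subset of $B_{X^*}\cap\lambda^{-1}\Lambda$. Hence it is compact. By the Hahn-Banach theorem, $q(z)=\max_{x^*\in\Lambda'}\langle x^*,z\rangle$.

In the infimum defining $q$ we may require $\|z'\|\le\|z\|$, and then $\|z''\|\le2\|z\|$. Use the Lipschitz estimate from $x$ to $x+z'$, and (1.4) from $x+z'$ to $x+z$. For each $\varepsilon>0$, and for $x$ and $x+z$ close enough to $\bar x$, this gives

$$\|G(x+z)-G(x)\|\le\lambda q(z)+2\varepsilon\|z\|.\tag{3.1}$$

We now fix the constants. Take a finite $M_0>\operatorname{reg}F(\bar x|\bar y)$, put $\rho_j=\theta^jM_0/\kappa$, and choose $n\ge1$ with $\rho_n\le1/4$. Let $C_0=B_Y$. For $j=1,\dots,n$, define successively the compact set

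$$C_j=(M_{j-1}C)\cap\rho_jB_Y$$

and a number $M_j>0$ such that, eventually,

$$\text{for each }u\in C_j\text{ there is }z\in Z_t(x,y;u)\text{ with }\|z\|\le M_j,\ \ q(z)\le\kappa\rho_j.\tag{3.2}$$

Such an $M_j$ comes from Theorem 2.3, applied to $\Lambda'$ and $\rho_j^{-1}C_j$, after rescaling. By (2.2), property (3.2) holds for $j=0$ as well. Put $M=M_0+\dots+M_{n-1}$. Only now choose $\varepsilon>0$, so small that $3\varepsilon M\le(\theta-\lambda\kappa)\rho_n$.

Let $u_0\in B_Y$ and $(x_0,y_0)=(x,y)$. Suppose that $j<n$ and that $(x_j,y_j)\in\operatorname{gph}F$ and $u_j\in C_j$ have been constructed. Take $z_j$ from (3.2) at $(x_j,y_j)$, and set $x_{j+1}=x_j+tz_j$ and $y_{j+1}=y_j+tu_j$. By (1.5),

$$G(x_{j+1})-G(x_j)=t(e_{j+1}-u_{j+1})\quad\text{with }u_{j+1}\in M_jC,\ \ \|e_{j+1}\|\le\varepsilon M_j.$$

By (3.1), $\|u_{j+1}\|\le\lambda\kappa\rho_j+3\varepsilon M_j\le\theta\rho_j=\rho_{j+1}$. So $u_{j+1}\in C_{j+1}$, and the construction continues. The total displacement is at most a fixed multiple of $t$, so eventually all $n$ steps are legitimate for every $u_0\in B_Y$.

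Summing over the steps, we obtain

$$y_n+G(x_n)=y+G(x)+tu',\qquad u'=u_0-u_n+e_1+\dots+e_n.$$

Here $\|u'-u_0\|\le\rho_n+\varepsilon M\le1/2$ and $\|x_n-x\|\le Mt$. Since $G$ is continuous around $\bar x$, the correspondence $(x,y)\mapsto(x,y+G(x))$ is a local homeomorphism of $X\times Y$ carrying $\operatorname{gph}F$ to $\operatorname{gph}(F+G)$. Thus $F+G$ has locally closed graph and satisfies the hypothesis of Lemma 2.1. It is therefore regular. □

**Proof of Theorem 1.4.** If $F$ is irregular, all the infima are $0$ (take $G=0$), and $\operatorname{wreg}F(\bar x|\bar y)=\infty$ by Proposition 2.2.

Suppose $F$ is regular. The three classes of perturbations are nested, and $\operatorname{lip}G(\bar x)=\|G\|$ for linear $G$. Theorem 3.2 shows that the infimum over the largest class is at least $1/\operatorname{wreg}F(\bar x|\bar y)$. This finishes the proof if the weak modulus is $0$.

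Otherwise consider any $(x^*,u)\in B_{X^*}\times B_Y$ with $\sigma(x^*,u)>0$. This value is finite, and Proposition 3.1 provides a rank-one operator $G$ with $\|G\|\le1/\sigma(x^*,u)$ and $F+G$ irregular. So the infimum over the smallest class is at most $1/\operatorname{wreg}F(\bar x|\bar y)$. □

**Corollary 3.3** (perturbed weak modulus). *Under the assumptions of Theorem 3.2,*

$$1/\operatorname{wreg}(F+G)(\bar x\,|\,\bar y+G(\bar x))\ \ge\ 1/\operatorname{wreg}F(\bar x|\bar y)-\operatorname{lip}G(\bar x).$$

**Proof.** Let $H$ be an operator of rank at most one whose norm is less than the right side. Then $G+H$ is of compact type, and $F+G+H$ is regular by Theorem 3.2. Apply (1.6) to $F+G$. □

## 4 Dependence on the Spaces

The counterexamples needed for parts (a) and (b) of Theorem 1.6 all come from one construction.

**Proposition 4.1** (prescribed response to linear perturbations). *Let $(x_k^*)$ be a bounded sequence in $X^*$, and let $(y_k^*)$ be a sequence of unit vectors in $Y^*$. There is a mapping $F:X\rightrightarrows Y$ with closed graph and $0\in F(0)$ such that*

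$$1/\operatorname{reg}(F+A)(0|0)=\liminf_{k\to\infty}\|x_k^*+A^*y_k^*\|\quad\text{for every }A\in L(X,Y).\tag{4.1}$$

**Proof.** Fix a unit vector $e\in X$. Let $U_k$ be the open ball with center $a_k=2^{-k}e$ and radius $2^{-k-2}$. The closures of these balls are disjoint and do not contain $0$. Define

$$F(x)=\begin{cases}\{y\mid\langle y_k^*,y\rangle\le\langle x_k^*,x\rangle\}&\text{if }x\in U_k,\\ Y&\text{if }x\text{ lies in no }U_k.\end{cases}$$

The complement of the graph is open. The mapping $F+A$ has the same form, with $x_k^*+A^*y_k^*$ in place of $x_k^*$, so it suffices to treat $A=0$. Let $c=\liminf_k\|x_k^*\|$.

Suppose $0<c'<c$. Let $y\in F(x)$, $u\in B_Y$ and $t>0$, with $x$ so near $0$ that it lies in no $U_k$ having $\|x_k^*\|\le c'$. If $x$ lies in no $U_k$ at all, then $0\in Z_t(x,y;u)$. If $x\in U_k$, choose $z$ with $\|z\|=1/c'$ and $\langle x_k^*,z\rangle\ge1$. When $x+tz\in U_k$, we have $z\in Z_t(x,y;u)$. Otherwise $x+stz$ lies on the boundary of $U_k$ for some $s\in(0,1]$. There $F$ has the value $Y$, so $sz\in Z_t(x,y;u)$. Hence $\operatorname{reg}F(0|0)\le1/c'$.

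Conversely, suppose $\operatorname{reg}F(0|0)<\kappa<\infty$. Choose $b_k\to0$ in $Y$ with $\langle y_k^*,b_k\rangle=\langle x_k^*,a_k\rangle$. Let $k$ be large, and let $t$ be so small that $a_k+t\kappa B_X\subset U_k$. Each $u\in B_Y$ admits $z\in Z_t(a_k,b_k;u)$ with $\|z\|\le\kappa$, and then $\langle y_k^*,u\rangle\le\langle x_k^*,z\rangle\le\kappa\|x_k^*\|$. Taking the supremum over $u$ and letting $k\to\infty$ gives $c\ge1/\kappa$. □

For part (c), recall that $p^*$ is a *Fréchet normal* to a set $S$ at $p\in S$ if $\langle p^*,p'-p\rangle\le o(\|p'-p\|)$ for $p'\in S$. We use Fabian's fuzzy sum rule [7], [17, Theorem 2.33], in the following form. Suppose a continuous convex function $\varphi$ on an Asplund space has a local minimum over a closed set $S$ at $p$, and let $\eta>0$. Then $S$ has, at some point within $\eta$ of $p$, a Fréchet normal whose sum with some subgradient of $\varphi$ has norm at most $\eta$.

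**Proposition 4.2** (destabilization at nearby points). *Let $X$ be Asplund and $Y$ arbitrary. Let $\operatorname{gph}F$ be locally closed at $(\bar x,\bar y)$, and let $r>1/\operatorname{reg}F(\bar x|\bar y)$. Then every neighborhood of $(\bar x,\bar y)$ contains a point $(x,y)\in\operatorname{gph}F$ such that, for some operator $G$ of rank at most one with $\|G\|\le r$, the mapping $F+G$ is not metrically regular at $x$ for $y+G(x)$.*

**Proof.** The question is local, so we may assume the graph is closed. Choose $r_0$ with $1/\operatorname{reg}F(\bar x|\bar y)<r_0<r$, and $\eta\in(0,1/2)$ with $(r_0+\eta)/(1-2\eta)\le r$. By (1.3), there are $(x_0,y_0)\in\operatorname{gph}F$ arbitrarily near $(\bar x,\bar y)$, arbitrarily small $t_0>0$, and $u\in B_Y$ such that

$$y_0+t_0u\notin F(x)\quad\text{whenever }\|x-x_0\|\le t_0/r_0.\tag{4.2}$$

Consider the closed set $S=\{(x,t)\mid y_0+tu\in F(x)\}$ in the Asplund space $X\times\mathbb R$. Apply Ekeland's principle [6] to the function $t_0-t$ on $S\cap\{t\le t_0\}$, with the norm $r_0\|x\|+\eta|t|$ and starting point $(x_0,0)$. We obtain $(x_1,t_1)$ in this set with

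$$r_0\|x_1-x_0\|+\eta|t_1|\le t_1\le t_0$$

that minimizes $\varphi(x,t)=-t+r_0\|x-x_1\|+\eta|t-t_1|$ over it. By (4.2), $t_1<t_0$. So $(x_1,t_1)$ is a local minimizer of $\varphi$ over $S$.

The fuzzy sum rule gives $(x_2,t_2)\in S$, arbitrarily near $(x_1,t_1)$, with a Fréchet normal $(-v^*,\beta)$ satisfying $\|v^*\|\le r_0+\eta$ and $|\beta-1|\le2\eta$. Then $x^*=v^*/\beta$ has norm at most $r$, and

$$t-t_2-\langle x^*,x-x_2\rangle\le o(\|x-x_2\|+|t-t_2|)\quad\text{for }(x,t)\in S.\tag{4.3}$$

Put $y_2=y_0+t_2u$ and $G(x)=-\langle x^*,x\rangle u$. Suppose $F+G$ were metrically regular at $x_2$ for $y_2+G(x_2)$. For small $\tau>0$ there would then be $x$ with $\|x-x_2\|=O(\tau)$ and $y_2+G(x_2)+\tau u\in(F+G)(x)$. This means that $(x,\,t_2+\tau+\langle x^*,x-x_2\rangle)\in S$, and (4.3) would give $\tau\le o(\tau)$. So $(x_2,y_2)$ is the required point. □

**Proof of Theorem 1.6.** (a) Sufficiency is part of Theorem 1.4. Suppose $T\in L(X,Y)$ is not compact. By Schauder's theorem there are unit vectors $y_k^*$ such that $(T^*y_k^*)$ has no norm-convergent subsequence. Apply Proposition 4.1 with $x_k^*=-T^*y_k^*$. Then $F+T$ is irregular, so $\operatorname{rad}F(0|0)\le\|T\|$. For compact $K$ the sequence $(K^*y_k^*)$ is relatively compact, so no subsequence of $(x_k^*+K^*y_k^*)$ tends to $0$. Thus $F+K$ is regular for every compact $K$, and the rank-one radius is infinite.

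(b) Sufficiency is in Theorem 1.1. If $\dim X=\infty$, take unit vectors $x_k^*$ with no norm-convergent subsequence, and let $(y_k^*)$ be constant. If $\dim Y=\infty$, the Josefson-Nissenzweig theorem [4, Chapter XII] provides unit vectors $y_k^*$ that tend weak\* to $0$; let $(x_k^*)$ be a constant sequence of unit vectors. In the first case the right side of (4.1) is clearly positive for every $A$. In the second it is at least $1$, by weak\* lower semicontinuity of the norm. In both cases $\operatorname{reg}F(0|0)=1$ and $\operatorname{rad}F(0|0)=\infty$.

(c) By (1.3), $\operatorname{reg}F$ is upper semicontinuous on the graph. Theorem 1.1 therefore gives "$\ge$" in (1.9). When $X$ is Asplund, Proposition 4.2 gives "$\le$", using only operators of rank at most one.

If $X$ is not Asplund, it has an equivalent *rough* norm $|\cdot|$ [3, Section I.5]. That is, for some $\varepsilon>0$,

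$$\limsup_{h\to0}\frac{|x+h|+|x-h|-2|x|}{\|h\|}>2\varepsilon\quad\text{for all }x\in X.$$

Fix a unit vector $y^*\in Y^*$ and let $F(x)=\{y\mid\langle y^*,y\rangle\le|x|\}$. Every $z\in Z_t(0,0;u)$ has $|z|\ge\langle y^*,u\rangle$, so $\operatorname{reg}F(0|0)>0$.

For $A\in L(X,Y)$ we have $(F+A)(x)=\{y\mid\langle y^*,y\rangle\le f(x)\}$, where $f=|\cdot|+A^*y^*$. By roughness, each $x$ admits arbitrarily small $h\ne0$ with $f(x+h)\ge f(x)+\varepsilon\|h\|$. By convexity, for each $t>0$ there is then $z$ with $\|z\|=1/\varepsilon$ and $f(x+tz)\ge f(x)+t$. Hence $F+A$ has modulus at most $1/\varepsilon$ at every point of its graph. So $\operatorname{rad}F(x|y)=\infty$ everywhere, and (1.9) fails at $(0,0)$. □

The proof of (a) shows more than was stated. No noncompact operator can be added to the class of perturbations in Theorem 1.4 without invalidating that theorem for some $F$.

## 5 Application to Coderivative Formulas

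For a positively homogeneous mapping $H$, the outer norm $\|H\|^+$ is the supremum of the norms of the elements of $H(v)$ over $\|v\|\le1$. When $\operatorname{gph}F$ is convex, the coderivative of $F^{-1}$ is defined by

$$y^*\in D^*F^{-1}(\bar y|\bar x)(x^*)\iff\langle y^*,y-\bar y\rangle\le\langle x^*,x-\bar x\rangle\ \text{ for all }(x,y)\in\operatorname{gph}F.$$

**Theorem 5.1** (convex graphs). *Let $X$ and $Y$ be any Banach spaces, and let $F$ be regular with closed convex graph. Then*

$$\sigma(x^*,u)=\sup\{\langle y^*,u\rangle\mid y^*\in D^*F^{-1}(\bar y|\bar x)(x^*)\},\tag{5.1}$$

*where $\sup\emptyset=-\infty$. Hence $\operatorname{wreg}F(\bar x|\bar y)=\|D^*F^{-1}(\bar y|\bar x)\|^+$.*

**Proof.** We may take $(\bar x,\bar y)=(0,0)$. Any $y^*$ on the right of (5.1) satisfies $\langle y^*,u\rangle\le\langle x^*,z\rangle$ for all $z\in Z_t(0,0;u)$. This gives "$\ge$".

For the converse, let $s$ be a real number less than $\sigma(x^*,u)$. Suppose $\tau>0$ and $\tau u\in F(x_1)$. For $(x,y)\in\operatorname{gph}F$ and $t<\tau$, convexity gives $(x_1-x)/\tau\in Z_t(x,y;u-y/\tau)$. A further step in direction $y/\tau$, supplied by (2.2), yields an element of $Z_t(x,y;u)$ that tends to $x_1/\tau$ as $(x,y)\to(0,0)$. Therefore $\langle x^*,x_1\rangle/\tau\ge\sigma(x^*,u)>s$.

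It follows that the ray $\{(\tau u,\tau s)\mid\tau>0\}$ misses the convex set

$$D=\{(y,a)\mid y\in F(x)\text{ and }a\ge\langle x^*,x\rangle\text{ for some }x\}.$$

By regularity, $D$ has nonempty interior. So there are $(y^*,\beta)\ne(0,0)$ and $\gamma$ with

$$\beta a-\langle y^*,y\rangle\ge\gamma\ge\tau(\beta s-\langle y^*,u\rangle)\quad\text{for }(y,a)\in D,\ \tau>0.$$

Taking $(y,a)=(0,0)$ and letting $\tau\searrow0$ shows that $\gamma=0$. Clearly $\beta\ge0$, and $\beta=0$ is impossible because the range of $F$ is a neighborhood of $0$. After normalizing to $\beta=1$, we have $y^*\in D^*F^{-1}(0|0)(x^*)$ and $\langle y^*,u\rangle\ge s$. □

For a closed sublinear mapping at the origin, this outer norm equals $\operatorname{reg}F(0|0)$ by [5, Proposition 2.7]. The two moduli thus agree there, as asserted in the introduction; in the irregular case both are infinite.

Now let $X$ and $Y$ be Asplund and $\operatorname{gph}F$ be locally closed at $(\bar x,\bar y)$. Call $(x_k^*,y_k^*)$ a *normal sequence* if $(-x_k^*,y_k^*)$ is a Fréchet normal to $\operatorname{gph}F$ at a point $(x_k,y_k)$, where $(x_k,y_k)\to(\bar x,\bar y)$. The Fréchet coderivative criterion [17, Theorem 4.5] implies that $F$ is irregular if and only if some normal sequence has $\|y_k^*\|=1$ and $\|x_k^*\|\to0$. Adding $A\in L(X,Y)$ to $F$ replaces $x_k^*$ by $x_k^*+A^*y_k^*$. Hence

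$$F+A\text{ is irregular}\iff\text{some normal sequence has }\|y_k^*\|=1,\ \ \|x_k^*+A^*y_k^*\|\to0.\tag{5.2}$$

Mordukhovich's *mixed coderivative* $D_M^*F^{-1}(\bar y|\bar x)(x^*)$ consists of the weak\* limits of $y_k^*$ along normal sequences for which $x_k^*\to x^*$ in norm. Its outer norm is known to be a lower estimate for $\operatorname{reg}F(\bar x|\bar y)$; see [17, Chapter 4]. It turns out to determine the rank-one radius exactly. The first half of the proof follows the usual construction of a rank-one perturbation from a coderivative, as in [5] and [16].

**Theorem 5.2** (mixed coderivative formula). *If $X$ and $Y$ are Asplund, $\operatorname{gph}F$ is locally closed at $(\bar x,\bar y)$, and $F$ is regular, then*

$$\operatorname{wreg}F(\bar x|\bar y)=\|D_M^*F^{-1}(\bar y|\bar x)\|^+.$$

**Proof.** Let $y^*\in D_M^*F^{-1}(\bar y|\bar x)(x^*)$ with $\|x^*\|\le1$, and let $(x_k^*,y_k^*)$ be a corresponding normal sequence. Suppose $u\in B_Y$ has $\langle y^*,u\rangle>0$, and put $G(x)=-\langle x^*,x\rangle u/\langle y^*,u\rangle$. Then $\|x_k^*+G^*y_k^*\|\to0$, while $\liminf_k\|y_k^*\|>0$. After normalization, (5.2) shows that $F+G$ is irregular. By (1.6), $\operatorname{wreg}F(\bar x|\bar y)\ge\langle y^*,u\rangle$. This proves "$\ge$".

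Conversely, let $G$ have rank one with $F+G$ irregular, and take a normal sequence as in (5.2). The dual ball of an Asplund space is weak\* sequentially compact [4, Chapter XIII], so we may assume $y_k^*\to y^*$ weak\*. Then $x_k^*\to x^*=-G^*y^*$ in norm. Moreover $x^*\ne0$, since $F$ is regular. The outer norm is therefore at least $\|y^*\|/\|x^*\|\ge1/\|G\|$, and (1.6) gives "$\le$". □

Noncompact operators can also act on the parts of a normal sequence that disappear in the weak limit. In Hilbert spaces, orthogonality lets us account for this exactly.

**Theorem 5.3** (unrestricted radius in Hilbert spaces). *Let $X$ and $Y$ be Hilbert spaces, and let $\operatorname{gph}F$ be locally closed at $(\bar x,\bar y)$. Then $\operatorname{rad}F(\bar x|\bar y)$ is the infimum of the $r\ge0$ for which some normal sequence with $\|y_k^*\|=1$ converges weakly to a pair $(x^*,y^*)$ such that the limits below exist and*

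$$\|x^*\|\le r\|y^*\|,\qquad\lim_k\|x_k^*-x^*\|\le r\lim_k\|y_k^*-y^*\|.\tag{5.3}$$

**Proof.** If $F+A$ is irregular, take a sequence from (5.2) and pass to a subsequence along which the weak limits and the limits in (5.3) exist. Then $x^*=-A^*y^*$ and $\|x_k^*-x^*+A^*(y_k^*-y^*)\|\to0$. So (5.3) holds with $r=\|A\|$.

Conversely, assume (5.3), and call the two limits $\alpha$ and $\beta$, respectively. If $\alpha=0$, define a linear $B:Y^*\to X^*$ by $By^*=-x^*$ and $B=0$ on the orthogonal complement of $y^*$.

If $\alpha>0$, then $\beta>0$. The sequences $(x_k^*-x^*)$ and $(y_k^*-y^*)$ are weakly null. After passing to a subsequence, the Gram-Schmidt process gives orthonormal sequences $e_k\perp x^*$ and $f_k\perp y^*$ with

$$\|x_k^*-x^*-\alpha e_k\|\to0,\qquad\|y_k^*-y^*-\beta f_k\|\to0.$$

Define $By^*=-x^*$ and $Bf_k=-(\alpha/\beta)e_k$, with $B=0$ on the orthogonal complement of $y^*$ and the $f_k$.

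In either case $B$ is well defined, because $y^*=0$ forces $x^*=0$. It satisfies $\|B\|\le r$ and $\|x_k^*+By_k^*\|\to0$. By (5.2), $F+B^*$ is irregular. □
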